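\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ket}[1]{|#1\rangle}

\title{Nearly Dimension-Free Encoding Depth for Localization\\ by Parameterized Quantum Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parameterized quantum circuits (PQCs) can approximate a smooth function of $d$ variables by locating the input in a small cell and then evaluating a local Taylor polynomial. The first step fails on a so-called trifling region. For cells of Euclidean radius at most $\sqrt d/K$ and a trifling region of volume $\rho$, the construction of Yu et al.\ uses $O(dK\rho^{-1}\log K)$ encoding layers. Rounding by spherical cubes lowers this to $O(\sqrt d\,K/\rho)$. This paper shows that the dependence on $d$ can be almost entirely removed. We construct data re-uploading PQCs with $d^{o(1)}K/\rho$ encoding layers, and with $O_\gamma(K/\rho)$ layers when $\rho\le d^{-\gamma}$ for a fixed $\gamma>0$. These bounds do not count data-independent gates. With polynomially many gates in total, we obtain $O_\gamma(d^\gamma K/\rho)$ layers. For $K$ above and $\rho$ below absolute constants, we prove that $\Omega(K/\rho)$ uploads of each variable are necessary. In the same range, the bound rises to $\Omega(\sqrt d\,K/\rho)$ if the variables are encoded in separate subcircuits or if all uploads are made in parallel. Entanglement and re-uploading are therefore both needed to pass the isoperimetric factor $\sqrt d$.
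\end{abstract}

\section{Introduction}
A central task in the theory of quantum machine learning is to relate the functions that a circuit can express to the resources that it uses. For \emph{parameterized quantum circuits} (PQCs), one basic resource is the number of times that the input is encoded. It determines the frequencies available to the model~\cite{schuld}, and it is the resource that \emph{data re-uploading} circuits increase in order to become universal~\cite{perez}.

Yu et al.~\cite{yu} proved non-asymptotic error bounds for approximating H\"older smooth functions on $[0,1]^d$ by a nested pair of PQCs. The first circuit performs \emph{localization}: it finds which of $K^d$ small cubes contains the input. The second evaluates the Taylor polynomial attached to that cube. The output of a circuit is continuous in its input, so localization must fail near the cell boundaries. As in the theory of ReLU networks~\cite{lu}, the excluded set is called the \emph{trifling region}. Their circuit needs $O(dK\rho^{-1}\log K)$ encoding layers to bring its volume down to $\rho$. The factor $dK$ is the total area of the faces of the cubes.

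The Taylor error bound uses only the radius of a cell, so other shapes are allowed. The \emph{spherical cubes} of Kindler, O'Donnell, Rao and Wigderson~\cite{korw} have total area $O(\sqrt d\,K)$. Combined with phase estimation of each coordinate, they give $O(\sqrt d\,K/\rho)$ layers, which is the best bound we know how to derive from earlier work. By the isoperimetric inequality, no partition has smaller order of area. The same obstruction governs the corresponding classical problem, replicable mean estimation from vector samples~\cite{ilps,hopkins}. It is natural to expect that $\sqrt d$ is also the limit for PQCs.

However, area need not be the right measure of cost for a quantum circuit. An entangled probe measures a sum of $d$ variables as accurately as it measures one variable, with the same number of uploads of each~\cite{eldredge}. A boundary whose normal is spread over all coordinates can thus be resolved $\sqrt d$ times more finely than a face of a cube. The difficulty is that the circuit must first learn which sum to measure, and a coarse estimate of the input can leave exponentially many cells in contention.

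In this paper, we construct a partition for which this search is cheap. It gives localization with $d^{o(1)}K/\rho$ encoding layers, and with $O_\gamma(K/\rho)$ layers when $\rho\le d^{-\gamma}$, if the other gates are not counted (Theorem~\ref{thm:upper}). The bounds on the number of cells and on their radius are those of~\cite{yu}. For large $K$ and small $\rho$, we prove that $\Omega(K/\rho)$ layers are necessary, and that the factor $\sqrt d$ is unavoidable if the circuit gives up either re-uploading or entanglement between variables during the encoding (Theorem~\ref{thm:lower}). Related work and the origins of our tools are discussed in Appendix~\ref{app:related}.

\section{Preliminaries}
Throughout, $d\ge3$ and $K\ge2$ are integers, $[K]=\{0,\dots,K-1\}$, and $\vol$ is Lebesgue measure. Implied constants are absolute unless they carry a subscript.

\paragraph{Data re-uploading PQCs.}
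We use the encoding $S(x)=e^{i\arccos(x)X}$ of~\cite{yu}. An \emph{upload} of $x_j$ is one controlled-$S(x_j)$ gate, as in the Hadamard tests of that paper. An \emph{encoding layer} $\mathcal S(x)$ uploads each of $x_1,\dots,x_d$ once, on disjoint pairs of qubits. A PQC of \emph{encoding depth} $L$ prepares
\[
 V_L\,\mathcal S(x)\,V_{L-1}\cdots V_1\,\mathcal S(x)\,V_0\ket0,
\]
where the $V_i$ are unitaries on finitely many qubits that do not depend on $x$. It then measures a register to obtain a \emph{label} $\eta$. We describe circuits using intermediate measurements and classical computation on their outcomes. Both can be absorbed into the $V_i$ by deferring the measurements. The input enters only through the uploads.

\paragraph{Localization.}
A \emph{localizer of resolution $K$} is a PQC together with an anchor $x_\eta\in\R^d$ and a compact, possibly empty, cell $Q_\eta\subseteq[0,1]^d$ for each label, such that
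\begin{equation}\label{eq:cell}
 \|x-x_\eta\|_2\le\frac{\sqrt d}{K}
 \quad\text{and}\quad
 \Pr[\text{the label is }\eta\mid x]\ge\frac23
 \qquad\text{for all }x\in Q_\eta .
\end{equation}
Its \emph{trifling region} is $\Lambda=[0,1]^d\setminus\bigcup_\eta Q_\eta$. A majority vote over repeated runs makes the label as reliable as desired outside $\Lambda$. Unless stated otherwise, our constructions take $Q_\eta$ to be the set of all points satisfying~\eqref{eq:cell}.

\paragraph{Restricted architectures.}
Our lower bounds apply to any circuit with at most $L$ uploads of each variable, in any fixed arrangement. We single out three restrictions. A localizer is
\begin{itemize}
\item \emph{coordinatewise} if its final state is $V\bigotimes_j\ket{\psi_j(x_j)}$, where $\ket{\psi_j(x_j)}$ is prepared using uploads of $x_j$ only and $V$ is any fixed unitary;
\item \emph{parallel} if all its uploads act simultaneously on disjoint pairs of qubits, preceded and followed by arbitrary fixed unitaries;
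\item \emph{cubical} if each cell lies in one closed cube of the grid of side $1/K$.
\end{itemize}
The construction in~\cite{yu} is both coordinatewise and cubical.

\section{Localization by PQCs in high dimension}
\subsection{Construction of localization PQCs}
Our construction has three ingredients.

\paragraph{Assigning energies to labels.}
We arrange the variables at the leaves of a binary tree. A label $\eta\in[K]^d$ has an energy with two parts. The first is a sum of one-variable penalties for the distance between $x$ and $x_\eta$. The second is a sum of random offsets, one for each internal node, which depends on the part of $\eta$ below that node. The input is assigned to the label of least energy. The offsets are drawn once and then fixed in the circuit.

\paragraph{Measuring energies.}
Quantum signal processing turns each one-variable penalty into a phase, and these phases add. Up to logarithmic terms, the energy of a given label can therefore be measured to accuracy $\eps$ with $O(K/\eps)$ layers, however many variables it involves. All nodes on one level of the tree share the same layers.

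\paragraph{Searching the tree.}
We take the offsets to be logarithms of stable random variables, with scales that decrease towards the root. With this choice, the restriction of the winning label to each node is very likely to lie in a short list determined below that node. The circuit merges these lists from the leaves upwards and remeasures their energies at a few levels. At the root only two labels remain, and only their comparison needs accuracy of order $\rho$.

\begin{theorem}\label{thm:upper}
Let $\nu$ be a Borel probability measure on $[0,1]^d$, let $0<\rho\le1/2$, and let $0<\gamma\le1$. For each of the following bounds there is a localizer of resolution $K$, with labels $\eta\in[K]^d$, anchors $x_\eta=(\eta+\frac12\mathbf 1)/K$ and $\nu(\Lambda)\le\rho$, whose encoding depth $L$ satisfies it:
\begin{enumerate}
\item[(i)] $L\le \exp\bigl(O(\sqrt{\log d\,\log\log d})\bigr)\,K/\rho$;
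\item[(ii)] $L=O_\gamma(K/\rho)$, provided that $\rho\le d^{-\gamma}$;
\item[(iii)] $L=O_\gamma(d^\gamma K/\rho)$, with $(dK/\rho)^{O_\gamma(1)}$ one- and two-qubit gates in total.
\end{enumerate}
\end{theorem}

The proof occupies Appendices~\ref{app:measure}--\ref{app:upper}. The circuit is selected by a probabilistic argument and may depend on $\nu$.

\subsection{Lower bounds on the trifling region}
Inputs in different cells produce distinguishable states, so they cannot be too close. The notion of distance that matters depends on the architecture. Enlarging the cells into the gaps between them gives the following bounds.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $K_0$ such that every localizer of resolution $K\ge K_0$ with at most $L\ge1$ uploads of each variable satisfies
\begin{enumerate}
\item[(i)] $\vol(\Lambda)\ge c\min\{1,K/L\}$;
\item[(ii)] $\vol(\Lambda)\ge c\min\{1,\sqrt d\,K/L\}$ if it is coordinatewise or parallel;
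\item[(iii)] $\vol(\Lambda)\ge c\min\{1,dK/L\}$ if it is cubical.
\end{enumerate}
The width, the remaining gates, and the number and positions of the anchors are unrestricted.
\end{theorem}

We prove this in Appendix~\ref{app:lower}. For $K\ge K_0$ and $\rho<c$, the two theorems determine the least encoding depth that gives $\vol(\Lambda)\le\rho$ up to a factor $d^{o(1)}$. If also $\rho\le d^{-\gamma}$, that depth is $\Theta_\gamma(K/\rho)$.

\subsection{Consequence for H\"older smooth functions}
Let $f$ belong to the unit H\"older class $\mathcal H^\beta([0,1]^d,1)$ of~\cite{yu}, where $s<\beta\le s+1$ and $s$ is a positive integer. Let $T_\eta$ be its Taylor polynomial of degree $s$ at $x_\eta$. The remainder estimate used there is $|f(x)-T_\eta(x)|\le d^s\|x-x_\eta\|_2^\beta$. For the localizers of Theorem~\ref{thm:upper}, it gives
\[
 |f(x)-T_\eta(x)|\le d^{s+\beta/2}K^{-\beta}\qquad(x\in Q_\eta).
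\]
This is the error bound of~\cite[Theorem~4]{yu}, with the same number $K^d$ of Taylor polynomials. Our circuits can thus replace the first stage of the nested construction. The trifling volume $\rho=dK^{1-d}$ chosen in that paper is at most $1/d$ when $K\ge3$. Part~(ii) then applies and removes the whole factor $d\log K$ from the encoding depth of that stage.

\section{Discussion}
Table~\ref{tab} compares the architectures. The upper bounds in its first three rows follow from known tools, as explained in Appendix~\ref{app:match}.

\begin{table}[ht]
\centering
\caption{\textbf{Uploads per variable needed for $\vol(\Lambda)\le\rho$}, when $K\ge K_0$ and $\rho<c$.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Localizer & Lower bound & Upper bound\\
\midrule
Cubical & $\Omega(dK/\rho)$ & $O(dK\rho^{-1}\log d)$\\
Coordinatewise & $\Omega(\sqrt d\,K/\rho)$ & $O(\sqrt d\,K/\rho)$\\
Parallel & $\Omega(\sqrt d\,K/\rho)$ & $O(\sqrt d\,K/\rho)$\\
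General & $\Omega(K/\rho)$ & $d^{o(1)}K/\rho$\\
General, $\rho\le d^{-\gamma}$ & $\Omega(K/\rho)$ & $O_\gamma(K/\rho)$\\
\bottomrule
\end{tabular}
\end{table}

In the range of the table, re-uploading saves a factor $d^{1/2-o(1)}$ over every parallel encoding, even one with an arbitrary entangled initial state and an arbitrary measurement. This contrasts with the estimation of a uniformly distributed phase, where a nonadaptive strategy is optimal~\cite{vandam}.

Our construction also gives a guarantee for each fixed input, over the random choice of the circuit (Proposition~\ref{prop:main}). Treating this choice as shared randomness and taking a majority vote gives a replicable estimator in the sense of~\cite{ilps}. For any fixed disagreement probability, it estimates $x$ to Euclidean accuracy $\sqrt d/K$ with $d^{o(1)}K$ layers.

Our results have three limitations. First, the saving is in encoding depth, and our circuits are wider and use more data-independent gates than those of~\cite{yu}. Second, Theorem~\ref{thm:lower} concerns localization. A circuit that approximates $f$ without committing to a reproducible label is not subject to it. Third, each upload has a fixed variable, so we do not treat oracles that select the variable with an index register.

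It remains open whether the factor $d^{o(1)}$ can be removed for constant $\rho$. It would also be interesting to know the optimal cost with a bounded number of adaptive rounds. Theorem~\ref{thm:lower} and Appendix~\ref{app:match} settle the case of one round.

\clearpage
\appendix
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{Preliminaries}
\subsection{Notation}
Logarithms are natural unless marked otherwise. For $x\in[0,1]^d$ we put
\[
 \theta_j=\arccos x_j,\qquad u_j=Kx_j-\tfrac12 .
\]
For the anchors of Theorem~\ref{thm:upper}, we have $x-x_\eta=(u-\eta)/K$. Fix $\kappa=130$. For a set $v$ of variables and a partial label $\eta\in[K]^v$, define
\[
 \phi(z)=\kappa\sqrt{1+z^2},\qquad \Phi_v(\eta)=\sum_{j\in v}\phi(u_j-\eta_j).
\]
The dependence of $\Phi_v$ on $x$ is left implicit.

\subsection{Established results}
We use the following facts.
\begin{enumerate}
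\item[(F1)] \emph{Trigonometric signal processing} (\cite{qsp}; see~\cite[Appendix~A]{yu}). Let $P$ be a complex trigonometric polynomial of degree at most $n$ with $|P|\le1$ on $\R$. There is a single-qubit circuit $U(\theta)$, made of $2n$ gates $R_Z(\theta)$ interleaved with fixed gates, such that $\langle0|U(\theta)\ket0=P(\theta)$.
\item[(F2)] \emph{Favard's inequality}~\cite[Ch.~7]{devore}. A complex $2\pi$-periodic function $F\in C^k$ is within uniform distance $\pi n^{-k}\|F^{(k)}\|_\infty$ of a trigonometric polynomial of degree at most $n$.
\item[(F3)] \emph{Phase estimation}~\cite[Sec.~5.2]{nc}. If $n$ is a power of two, a Fourier measurement of $n^{-1/2}\sum_{k<n}e^{ik\varphi}\ket k$ gives $\varphi$ modulo $2\pi$ to accuracy $O(1/n)$ with probability at least $0.9$.
\item[(F4)] \emph{Stable laws}~\cite[Sec.~XIII.6]{feller}. For $0<\alpha<1$ there is a positive random variable $Y$ with $\EE e^{-tY}=e^{-t^\alpha}$ for $t\ge0$. We call it $\alpha$-stable.
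\item[(F5)] \emph{Log-concavity}~\cite{prekopa}. If a probability measure $P$ has a log-concave density, then $P((1-t)A+tA')\ge P(A)^{1-t}P(A')^t$ for nonempty compact sets $A,A'$ and $0<t<1$.
\end{enumerate}

\subsection{Related work}\label{app:related}
Work after~\cite{yu} has obtained approximation rates from global Fourier expansions~\cite{neufeld,tang} and tight query bounds for multivariate polynomials~\cite{wang}. These results concern function values and do not require a reproducible label. In one dimension, localization is closely related to consistent phase estimation by a random shift~\cite{tashma} and to phase estimation under a rounding promise~\cite{rall}.

The closest work in high dimension is the rounding scheme of~\cite{korw} and the connection between replicable estimation and isoperimetric tilings in~\cite{hopkins}. From~\cite{korw} we take the idea of rounding by correlated sampling from a product distribution around the input. Theorem~\ref{thm:lower}(ii) is a quantum counterpart of the obstruction in~\cite{hopkins}. Enlarging cells by the Brunn--Minkowski inequality is also used in~\cite{woude}.

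The use of entanglement to measure sums comes from distributed sensing~\cite{eldredge}. Choosing the sum from a preliminary estimate appears in~\cite{qian}. The reweighting in Lemma~\ref{lem:stable} is familiar from Ruelle cascades, Poisson--Dirichlet laws and nested logit models~\cite{ruelle,py,cardell}, and we prove the estimates we need for completeness. Independent energies on the blocks of a binary tree define the hierarchical random energy model~\cite{hrem}. Our contribution is to combine these ideas into a partition in which an unknown input can be located by few measurements of sums.

\section{Measuring sums using PQCs}\label{app:measure}
\begin{lemma}\label{lem:measure}
Fix a partition of the variables into blocks and $\eps,\delta\in(0,1/2]$. There is a circuit with
\[
 O\bigl(K(\eps^{-1}+\log d)\log(1/\delta)\bigr)
\]
encoding layers that takes a register holding $\eta_v\in[K]^v$ for each block $v$ and estimates every $\Phi_v(\eta_v)$. For every $x$, each estimate has error at most $\eps$ with probability at least $1-\delta$. The same holds for estimating $u_1,\dots,u_d$. The number of gates is polynomial in $d$, $K$, $1/\eps$ and $\log(1/\delta)$.
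\end{lemma}

\begin{proof}
Let $\psi(\theta)$ be either $\phi(K\cos\theta-\frac12-\eta_j)$ or $K\cos\theta-\frac12$. If $|\operatorname{Im}z|\le1/2$, then $\operatorname{Re}(1+z^2)\ge|z|^2+1/2$. Hence $\phi$ is analytic there and $|\phi'|\le\kappa$. On the strip $|\operatorname{Im}\theta|\le1/(4K)$ we have $|\operatorname{Im}(K\cos\theta)|\le1/2$. So $\psi$ is analytic on this strip and $|\operatorname{Im}\psi|\le\kappa/2$.

For $0\le t\le T$, Cauchy's estimate bounds the $k$-th derivative of $e^{it\psi}$ on $\R$ by $(4Kk)^ke^{\kappa T/2}$. Put $\zeta=10^{-4}d^{-2}$ and apply (F2) with
\[
 k=\lceil\kappa T/2+\log(\pi/\zeta)\rceil,\qquad n=\lceil4eKk\rceil=O(K(T+\log d)).
\]
This gives a polynomial within $\zeta$ of $e^{it\psi}$. Dividing it by $1+\zeta$ gives a polynomial $P$ with $|P|\le1$ and $|P-e^{it\psi}|\le2\zeta$. The circuit of (F1) then satisfies
\begin{equation}\label{eq:phase}
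 \bigl\|U(\theta)\ket0-e^{it\psi(\theta)}\ket0\bigr\|^2=2-2\operatorname{Re}\bigl(e^{-it\psi(\theta)}P(\theta)\bigr)\le4\zeta .
\end{equation}
An upload with target $\ket+$ acts on its control as $e^{i\theta_j/2}R_Z(\theta_j)$. We use the same $n$ for all $t$ and $\eta_j$, so the extra phase is global. Only the interleaved gates depend on $t$ and $\eta_j$, and they can be controlled by registers holding these values.

Every quantity to be estimated has absolute value at most $M=2\kappa dK$. For each block, prepare a uniform superposition over $\ell\in\{0,\dots,n'-1\}$, where $n'=\Theta(M/\eps)$ is a sufficiently large power of two. For each $j$ in the block, apply the above circuit with $t=\ell/M$ on its own work qubits. Here $T=n'/M=O(1/\eps)$, and all variables share the same $2n$ layers.

By~\eqref{eq:phase}, the state of each block is within $2d\sqrt\zeta=0.02$ of the ideal state, whose phases are $e^{i\ell\Phi_v(\eta_v)/M}$. By (F3), we obtain an $\eps$-accurate estimate with probability at least $0.85$. The median of $O(\log(1/\delta))$ repetitions gives the claim. For the $u_j$, use singleton blocks and the second choice of $\psi$. Each controlled gate depends on a pair $(\ell,\eta_j)$ with $n'K$ possible values, which gives the gate count.
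\end{proof}

\section{A random partition of the cube}\label{app:partition}
\subsection{Reweighting by stable random variables}
The next lemma replaces a distribution by a random one that has the same mean and is concentrated on few points. Its bounds do not depend on the size of the underlying set. All exponential variables below have mean one.

\begin{lemma}\label{lem:stable}
Let $p$ be a positive probability vector on a finite set, and let the $Y_\eta$ be independent and $\alpha$-stable. Let $q$ be the probability vector proportional to $p(\eta)^{1/\alpha}Y_\eta$. For $0<a\le1/2$ and $\lambda\ge1$,
\begin{enumerate}
\item[(a)] $\EE q=p$;
\item[(b)] $\EE\sum_\eta q(\eta)\mathbf 1[q(\eta)\le a]\le13a^{1-\alpha}$;
\item[(c)] $\#\{\eta:q(\eta)\ge a\}\le8\lambda a^{-\alpha}$ with probability at least $1-2e^{-\lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $W_\eta=p(\eta)^{1/\alpha}Y_\eta$ and $Z=\sum_\eta W_\eta$. Then $\EE e^{-tW_\eta}=e^{-p(\eta)t^\alpha}$ and $\EE e^{-tZ}=e^{-t^\alpha}$.

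(a) Take independent exponential variables $E_\eta$. Given the $Y_\eta$, the minimizer of $E_\eta/W_\eta$ has law $q$. It also minimizes $(E_\eta/Y_\eta)^\alpha/p(\eta)$. The numerators are again independent exponentials, because
\begin{equation}\label{eq:exp}
 \Pr[(E_\eta/Y_\eta)^\alpha>t]=\EE e^{-t^{1/\alpha}Y_\eta}=e^{-t}.
\end{equation}
The unconditional law of the minimizer is therefore $p$.

(b) Since $\min\{1,w\}\le2(1-e^{-w})$ for $w\ge0$, we have
\begin{equation}\label{eq:trunc}
 \EE\min\{1,W_\eta/y\}\le2p(\eta)y^{-\alpha}\qquad(y>0).
\end{equation}
Suppose that $p(\eta)\le1/2$. The variable $Z'=Z-W_\eta$ is independent of $W_\eta$, and
\[
 \EE (Z')^{-\alpha}=\frac1{\Gamma(\alpha)}\int_0^\infty t^{\alpha-1}e^{-(1-p(\eta))t^\alpha}\,dt
 =\frac1{(1-p(\eta))\Gamma(1+\alpha)}\le3 .
\]
If $q(\eta)\le a$, then $W_\eta\le2aZ'$. Also $q(\eta)\le W_\eta/Z'$. It follows that
\[
 q(\eta)\mathbf 1[q(\eta)\le a]\le2a\min\{1,W_\eta/(2aZ')\}.
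\]
By~\eqref{eq:trunc}, the right side has mean at most $12p(\eta)a^{1-\alpha}$. At most one label has $p(\eta)>1/2$, and it contributes at most $a$. Summing over labels proves (b).

(c) Put $z=(2\lambda)^{-1/\alpha}$. Then $\Pr[Z\le z]\le e\,\EE e^{-Z/z}\le e^{-\lambda}$. If $Z>z$, the count in question is at most $n=\#\{\eta:W_\eta\ge az\}$. This is a sum of independent indicators, with $\EE n\le4\lambda a^{-\alpha}$ by~\eqref{eq:trunc}. Hence $\EE e^{n}\le e^{(e-1)\EE n}\le e^{7\lambda a^{-\alpha}}$, and Markov's inequality gives $\Pr[n>8\lambda a^{-\alpha}]\le e^{-\lambda}$.
\end{proof}

\subsection{Energies on a binary tree}
Fix an integer $h\ge10$ and numbers $\mu,\sigma\in(0,1/2]$. Put $D=\lceil\log_2d\rceil$. For $0\le i\le D$, split the variables into consecutive blocks of length $2^i$, the last of which may be shorter. These blocks are the \emph{nodes} of level $i$. Each node of positive level has one or two children, level $D$ consists of the root, and there are at most $4d$ nodes in total.

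Put $g=\lceil D/h\rceil$. A level $i\ge1$ is a \emph{checkpoint} if $g$ divides $i$ or if $i=D$. There are at most $h$ checkpoints, and $2^g\le4d^{1/h}$. Define
\[
 \alpha_i=\begin{cases}1/h&\text{at checkpoints},\\1-\mu&\text{otherwise},\end{cases}
 \qquad \tau_0=1,\qquad\tau_i=\alpha_1\cdots\alpha_i,\qquad \tau=\tau_D\ge h^{-h}(1-\mu)^D.
\]
We also set
\[
 B=d/\sigma,\quad \lambda=\log B,\quad a_i=B^{-1/(1-\alpha_i)},\quad N=\lceil9\lambda B^{3/h}\rceil,\quad \Delta=\min\{0.1,\sigma d\}.
\]

The \emph{seed} consists of the following independent variables, none of which depends on $x$:
\begin{itemize}
\item an $\alpha_i$-stable $Y_{v,\eta}$ for each node $v$ of level $i\ge1$ and each $\eta\in[K]^v$;
\item an exponential $E_\eta$ for each $\eta\in[K]^d$;
\item a uniform $\omega\in[0.8,1]$ and a uniform $\xi\in[0,1)^d$.
\end{itemize}
At a leaf put $H_v=\Phi_v$. At a node of level $i\ge1$, and finally above the root, put
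\begin{align*}
 H_v(\eta)&=\sum_{w\text{ child of }v}H_w(\eta|_w)-\tau_i\log Y_{v,\eta},\\
 H_*(\eta)&=H_{\rm root}(\eta)+\tau\log E_\eta .
\end{align*}
We call the terms $-\tau_i\log Y_{v,\eta}$ and $\tau\log E_\eta$ \emph{offsets}. Each energy is the corresponding $\Phi_v(\eta)$ plus at most $5d$ offsets.

For fixed $x$, let $\eta^*$ be the minimizer of $H_*$, which is almost surely unique. To guarantee the radius in~\eqref{eq:cell}, we add a fallback. For $y\in\R^d$, let
\[
 \mathcal R(\eta^*,y)=\begin{cases}\eta^*&\text{if }\|y-\eta^*\|_2\le\omega\sqrt d,\\
 \lfloor y+\xi\rfloor,\text{ with each entry clipped to }[K],&\text{otherwise}.\end{cases}
\]
The label assigned to $x$ is $\eta^\circ=\mathcal R(\eta^*,u)$. In the second case each entry of $\eta^\circ$ is within $1$ of $u_j$. So in both cases
\begin{equation}\label{eq:radius}
 \|x-x_{\eta^\circ}\|_2\le\sqrt d/K .
\end{equation}

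\subsection{Properties of the winning label}
For a node $v$ of level $i$, let $q_v$ be the probability vector on $[K]^v$ proportional to $e^{-H_v/\tau_i}$.

\begin{lemma}\label{lem:good}
For each $x\in[0,1]^d$, the following hold together with probability $1-O(\sigma)$ over the seed.
\begin{enumerate}
\item[(G1)] For all $j$, $|\eta^*_j-u_j|\le\lambda$. For all nodes $v$ of level $i\ge1$, $q_v(\eta^*|_v)>a_i$.
\item[(G2)] At each node $v$ of a checkpoint level $i$, at most $N$ labels have $q_v(\eta)\ge a_i^2/e$.
\item[(G3)] No label $\eta\ne\eta^*$ has $H_*(\eta)\le H_*(\eta^*)+\tau\sigma$, and at most one has $H_*(\eta)\le H_*(\eta^*)+\tau\sqrt\sigma$.
\item[(G4)] $\mathcal R(\eta^*,y)=\eta^\circ$ whenever $\|y-u\|_\infty\le\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal F_i$ be generated by the stable variables of levels at most $i$. Since $\tau_i=\alpha_i\tau_{i-1}$, a node of level $i\ge1$ has
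\[
 q_v(\eta)\propto p_v(\eta)^{1/\alpha_i}Y_{v,\eta},\qquad p_v=\bigotimes_{w\text{ child of }v}q_w .
\]
Given $\mathcal F_{i-1}$, the vectors $q_v$ of level $i$ are independent, with means $p_v$ by Lemma~\ref{lem:stable}(a). The label $\eta^*$ minimizes $E_\eta/q_{\rm root}(\eta)$, so its law given $\mathcal F_D$ is $q_{\rm root}$. Downward induction on $i$ now shows that
\begin{equation}\label{eq:law}
 \text{the law of $\eta^*$ given $\mathcal F_i$ is }\bigotimes_{v\text{ of level }i}q_v\qquad(0\le i\le D).
\end{equation}

In particular, the variables $z_j=u_j-\eta_j^*$ are independent. Some element of $[K]$ lies within $1/2$ of $u_j$, and $\sqrt{1+z^2}-\sqrt5/2\ge|z|/13$ for $|z|\ge0.6$. Each value $z$ with $|z|\ge0.6$ therefore has probability at most $e^{-10|z|}$. The possible values are spaced by $1$, so
\begin{equation}\label{eq:moments}
 \Pr[|z_j|>\lambda]\le3e^{-10\lambda}\le1/B,\qquad \EE z_j^2\le0.4,\qquad \EE z_j^8=O(1).
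\end{equation}

\emph{(G1) and (G2).} By~\eqref{eq:law} and Lemma~\ref{lem:stable}(b), we have $\Pr[q_v(\eta^*|_v)\le a_i]\le13/B$. At a checkpoint, apply Lemma~\ref{lem:stable}(c) with $a=a_i^2/e$. Except with probability $2/B$, it bounds the count in (G2) by $8\lambda e^{1/h}B^{2/(h-1)}\le N$. Together with~\eqref{eq:moments}, a union bound over the nodes gives failure probability $O(d/B)=O(\sigma)$.

\emph{(G3).} Condition on $\mathcal F_D$. Take a Poisson process of rate one, with arrival times $t_1<t_2<\cdots$ and independent marks of law $q_{\rm root}$. The first arrival times of the different marks have the joint law of the variables $E_\eta/q_{\rm root}(\eta)$. If $k$ labels other than $\eta^*$ have energy at most $H_*(\eta^*)+\tau b$, then $t_{k+1}\le e^bt_1$. The ratio $t_1/t_{k+1}$ is distributed as the minimum of $k$ independent uniform variables on $[0,1]$. This event thus has probability at most $(1-e^{-b})^k\le b^k$. Take $(k,b)=(1,\sigma)$ and $(2,\sqrt\sigma)$.

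\emph{(G4).} By independence and~\eqref{eq:moments}, the fourth central moment of $\sum_jz_j^2$ is $O(d^2)$. Hence $\Pr[\|z\|_2\ge0.7\sqrt d]=O(d^{-2})$. If $\|z\|_2<0.7\sqrt d$, then (G4) holds because $\Delta\le0.1$. Otherwise it can fail only if $\omega$ is within $\Delta$ of $\|z\|_2/\sqrt d$, or if some $u_j+\xi_j$ is within $\Delta$ of an integer. Given $\eta^*$, this has probability at most $10\Delta+2d\Delta$. The total failure probability is $O(\Delta/d)=O(\sigma)$.
\end{proof}

\section{Localization via data re-uploading PQCs}\label{app:upper}
\subsection{Searching the tree}
\begin{proposition}\label{prop:main}
For each seed there is a PQC of encoding depth
\begin{equation}\label{eq:depth}
 L=O\Bigl(h^{h+4}(1-\mu)^{-D}\,\frac K\sigma\,\bigl(1+d^{5/h}\sigma^{1/2-5/h}\bigr)\Bigr)
\end{equation}
that outputs $\eta^\circ$ with probability at least $0.95$ whenever $x$ and the seed satisfy (G1)--(G4). In particular, each fixed $x$ lies in its trifling region with probability $O(\sigma)$ over the seed.
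\end{proposition}

\begin{proof}
Put $\eps=2^{-g}\tau\sqrt\sigma/8$. For each node $v$, the circuit keeps a list $\mathcal L_v\subseteq[K]^v$ and an estimate of $\Phi_v$ for each entry. It obtains estimated energies $\widehat H$ by adding the offsets, each rounded to the nearest multiple of $\tau\sigma/(40d)$. This rounding changes an energy by at most $\tau\sigma/8$. All measurements use Lemma~\ref{lem:measure}.

\begin{enumerate}
\item Measure $\widehat u$ with $\|\widehat u-u\|_\infty\le\Delta$. At leaf $j$, list all $\eta\in[K]$ with $|\eta-\widehat u_j|\le\lambda+1$. Measure $\Phi_{\{j\}}$ on this list to accuracy $\eps$.
\item For $i=1,\dots,D$, do the following at each node $v$ of level $i$. Take the product of the children's lists as the set of candidates, and estimate $\Phi_v$ on it by adding the children's estimates. Let $\mathcal L_v$ consist of the candidates with
\begin{equation}\label{eq:prune}
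 \widehat H_v(\eta)\le\min_{\text{candidates }\eta'}\widehat H_v(\eta')+\tau_i\bigl(\log(1/a_i)+\tfrac12\bigr).
\end{equation}
If $i$ is a checkpoint, replace the estimates on $\mathcal L_v$ by fresh measurements of $\Phi_v$ to accuracy $\eps$.
\item Take the two entries of $\mathcal L_{\rm root}$ with the smallest $\widehat H_*$, or its only entry. Measure $\Phi_{\rm root}$ on them to accuracy $\tau\sigma/8$. Let $\widehat\eta$ have the smaller new estimate of $H_*$, and output $\mathcal R(\widehat\eta,\widehat u)$.
\end{enumerate}
Lists have capacity $N$ at leaves and checkpoints, and capacity $\lceil eB^{2/\mu}\rceil$ elsewhere. If a list is empty or overflows, the circuit outputs a fixed label. Short lists are padded with dummy entries, so the schedule of uploads is fixed.

\emph{Correctness.} There are $d$ estimates of coordinates, at most $4dN$ estimates of list entries, and two final estimates. Give each of them failure probability $1/(100d)$, $1/(400dN)$ and $1/100$, respectively. These bounds hold conditionally on earlier outcomes, so all estimates are accurate with probability at least $0.95$. Assume this, together with (G1)--(G4).

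Each estimate used in~\eqref{eq:prune}, or in selecting the two finalists, is a sum of at most $2^g$ measured values and the rounded offsets. Its error is at most
\begin{equation}\label{eq:err}
 2^g\eps+\tau\sigma/8\le\tau\sqrt\sigma/4\le\tau_i/4 .
\end{equation}
We show by induction that $\mathcal L_v$ contains $\eta^*|_v$ and does not overflow. At a leaf this follows from (G1) and $2\lambda+3\le N$. At level $i\ge1$, the induction hypothesis makes $\eta^*|_v$ a candidate. By (G1),
\[
 H_v(\eta^*|_v)\le H_v(\eta')+\tau_i\log(1/a_i)\qquad\text{for every }\eta'.
\]
So $\eta^*|_v$ passes the test~\eqref{eq:prune}, by~\eqref{eq:err}. Conversely, any $\eta$ that passes satisfies
\[
 H_v(\eta)\le H_v(\eta^*|_v)+\tau_i\bigl(\log(1/a_i)+1\bigr),
\]
and hence $q_v(\eta)\ge a_i^2/e$. At a checkpoint there are at most $N$ such labels, by (G2). At any other level there are at most $e/a_i^2=eB^{2/\mu}$. This completes the induction.

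By~\eqref{eq:err} and the second part of (G3), $\eta^*$ is one of the finalists. Their new energy estimates have error at most $\tau\sigma/4$, so the first part of (G3) gives $\widehat\eta=\eta^*$. By (G4), the output is $\eta^\circ$. The last assertion of the proposition follows from~\eqref{eq:radius} and Lemma~\ref{lem:good}.

\emph{Encoding depth.} The nodes of one level partition the variables. One call to Lemma~\ref{lem:measure} therefore measures one entry from every list on that level. All lists together need at most $(h+1)N$ calls, each of depth $O(K(\eps^{-1}+\lambda)\lambda)$. Since $2^g\le4B^{1/h}$ and $\lambda^3\le27h^3B^{1/h}$, their total depth is
\[
 O\Bigl(\frac{hK\lambda^3B^{4/h}}{\tau\sqrt\sigma}\Bigr)=O\Bigl(\frac{h^4KB^{5/h}}{\tau\sqrt\sigma}\Bigr).
\]
Measuring $\widehat u$ costs $O(K(\Delta^{-1}+\log d)\log d)=O(K/\sigma+K\lambda^2)$. The final comparison costs $O(K/(\tau\sigma)+K\lambda)$. Adding these and using $\tau\ge h^{-h}(1-\mu)^D$ gives~\eqref{eq:depth}.

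For a fixed seed, every classical step is a function of finitely many measured bits. The procedure is therefore a PQC in the sense of Section~2.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}(i) and (ii)}
Take $\sigma$ to be a sufficiently small absolute multiple of $\rho$. By Proposition~\ref{prop:main} and Fubini's theorem, $\EE\,\nu(\Lambda)\le\rho$. Some seed therefore gives $\nu(\Lambda)\le\rho$. Take $\mu=1/(2D)$, so that $(1-\mu)^{-D}\le2$.

For (i), choose $h=10+\lceil\sqrt{\log d/\log\log d}\,\rceil$. Then $\sigma^{1/2-5/h}\le1$, and both $h^{h+4}$ and $d^{5/h}$ are at most $\exp(O(\sqrt{\log d\log\log d}))$.

For (ii), choose $h=\lceil20/\gamma\rceil$. Then $d^{5/h}\sigma^{1/2-5/h}\le d^{\gamma/4}\rho^{1/4}\le1$, so~\eqref{eq:depth} is $O_\gamma(K/\rho)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}(iii)}
Choose $h=\lceil10/\gamma\rceil$ and $\mu=1-2^{-\gamma/2}$. Then~\eqref{eq:depth} is $O_\gamma(d^\gamma K/\sigma)$. All list capacities, and also $1/\tau$, are at most $B^{O_\gamma(1)}$. Estimates and list operations can be handled in fixed-point arithmetic with polynomially many gates. The numbers $\omega$ and $\xi_j$ serve only as thresholds and can be hard-wired. It remains to avoid storing exponentially many offsets.

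One run reads at most $M=B^{O_\gamma(1)}$ offsets, at addresses determined by earlier measurement outcomes and offsets. Let $n=O(\log(1/\sigma))$ be sufficiently large, and put $k=nM$ and $\zeta=\sigma/k$.

By~\eqref{eq:exp}, an $\alpha$-stable variable satisfies $\log Y=\log E-\alpha^{-1}\log E'$ for two dependent exponentials $E,E'$. Since $\tau_i/\alpha_i\le1$, each offset exceeds $2b$ in absolute value with probability at most $4e^{-b}$. Up to total variation distance $\zeta$, a rounded offset can thus be generated from uniform bits by a lookup table of size $B^{O_\gamma(1)}$. We need one table for each level and one for $H_*$.

Generate the uniform bits by evaluating a uniformly random polynomial of degree less than $k$ at the address of the offset. We use a finite field of characteristic two that is large enough to hold an address and the required bits. Its elements have polynomial length, and the values at any $k$ distinct addresses are independent and uniform. For each choice of this polynomial, $\omega$ and $\xi$, we obtain a circuit with $(dK/\sigma)^{O_\gamma(1)}$ gates. Call such a choice a \emph{short seed}.

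Fix $x$, and consider $n$ runs with a common random seed. They read at most $k$ offsets. Replacing the original seed by a short seed therefore changes the joint law of their outputs by at most $k\zeta=\sigma$ in total variation. Let $A$ be the event that at least $0.8n$ runs return the same label $\eta$ and that $\|x-x_\eta\|_2\le\sqrt d/K$. By Lemma~\ref{lem:good}, Proposition~\ref{prop:main} and Hoeffding's inequality, $\Pr[A]\ge1-O(\sigma)$ for the original seed. The same then holds for the short seed.

Suppose that a particular short seed leaves $x$ in the trifling region. Then every label whose anchor is close enough has probability less than $2/3$. Condition on the output of one run, apply Hoeffding's inequality to the others, and sum over the choice of that run. This shows that $A$ has conditional probability at most $ne^{-\Omega(n)}\le1/2$. Hence $\Pr[x\in\Lambda]\le2(1-\Pr[A])=O(\sigma)$. Taking $\sigma$ to be a small multiple of $\rho$ and applying Fubini's theorem completes the proof. \qed

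\section{Lower bounds for localization}\label{app:lower}
\subsection{Separated cells leave a large trifling region}
The map $\arccos$ is singular at $1$, and a parallel circuit may be very sensitive in a few directions. We handle both issues by working on slices of the cube.

\begin{lemma}\label{lem:iso}
There are absolute constants $c'>0$ and $K_0$ with the following property. Consider a localizer of resolution $K\ge K_0$ and a number $\delta>0$. Suppose that for every set $J$ of at least $d/2$ variables there is a subspace $U_J\subseteq\R^J\subseteq\R^d$, of dimension at least $d/4$, such that
\[
 \theta-\theta'\in U_J\quad\Longrightarrow\quad\|\theta-\theta'\|_2\ge\delta
\]
whenever $\theta,\theta'$ are the angle vectors of points in different cells. Then $\vol(\Lambda)\ge c'\min\{1,\delta K\sqrt d\}$.
\end{lemma}

\begin{proof}
A Euclidean ball of radius $r$ has volume at most $e^{\pi r^2}$ in every dimension, because $\int e^{-\pi\|z\|_2^2}dz=1$. We use this twice.

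\emph{Choosing a slice.} Draw $x$ uniformly and let $J=\{j:x_j\le1/2\}$. With probability at least $1/2$ we have $|J|\ge d/2$. Condition on such a $J$ and on the coordinates outside it. Then $\theta_J$ has the log-concave density $\prod_{j\in J}2\sin\theta_j\le2^d$ on the box $[\pi/3,\pi/2]^J$, whose diameter is at most $\sqrt d$.

Condition further on the orthogonal projection of $\theta_J$ onto the complement of $U_J$ in $\R^J$. This projection is supported in a ball of radius $\sqrt d$. With probability at least $1/2$, its density at the sampled point is therefore at least $e^{-\pi d}/2$. If the complement is trivial, we take this density to be $1$.

Thus, with probability at least $1/4$, we obtain a convex slice $\Omega$ parallel to $U_J$, of dimension $k\ge d/4$, whose conditional law $P$ has a log-concave density bounded by $2^{d+1}e^{\pi d}$. The minimum of this density on $\Omega$ is at least $(\sqrt3/2)^d\ge2^{-k}$ times its maximum. Fix such a slice.

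\emph{Enlarging the cells.} Let $A\subseteq\Omega$ be a nonempty section of a cell, in angle coordinates. The function $\arccos$ is $2/\sqrt3$-Lipschitz on $[0,1/2]$, so $A$ has diameter at most $3\sqrt d/K$. Since $d\le4k$,
\[
 P(A)\le2^{d+1}e^{\pi d}\cdot(3/K)^ke^{\pi d}\le(C_1/K)^k
\]
for an absolute constant $C_1\ge1$. Set $K_0=2eC_1$ and $b=K_0/K\le1$. Choose $a\in A$ and let $A'=(1-b)a+b\Omega\subseteq\Omega$. Then
\[
 P(A')\ge(b/2)^k\ge e^kP(A).
\]
By (F5), the set $A^+=(1-t)A+tA'$ has $P(A^+)\ge e^{tk}P(A)$ for $0<t<1$.

The union $A\cup A'$ has diameter at most $C_2\sqrt d/K$, where $C_2=3+K_0$. Take
\[
 t=\min\Bigl\{\frac12,\frac{\delta K}{3C_2\sqrt d}\Bigr\}.
\]
Every point of $A^+$ is then within $\delta/3$ of $A$. Sections of different cells are at distance at least $\delta$, so their enlargements are disjoint. The cells therefore have total $P$-measure at most $e^{-tk}$. Averaging over slices gives $\vol(\Lambda)\ge\frac14(1-e^{-td/4})$, which proves the lemma.
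\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Write $\ket{\Psi(\theta)}$ for the final state and put
\[
 \mathcal D(\theta,\theta')=\sqrt{1-|\langle\Psi(\theta)|\Psi(\theta')\rangle|^2}\le\|\Psi(\theta)-\Psi(\theta')\|.
\]
For points in different cells, the probability of one of the labels differs by at least $1/3$. Since $\mathcal D$ is the trace distance, such points have $\mathcal D\ge1/3$. Put $z=\theta-\theta'$.

\paragraph{General circuits.}
Changing $\theta_j$ by $z_j$ changes an upload by at most $|z_j|$ in operator norm. Hence
\begin{equation}\label{eq:lip}
 \mathcal D\le L\|z\|_1\le L\sqrt d\,\|z\|_2 .
\end{equation}
Lemma~\ref{lem:iso} with $U_J=\R^J$ and $\delta=1/(3L\sqrt d)$ proves (i).

\paragraph{Coordinatewise circuits.}
The overlap of the final states is the product of the $d$ overlaps of the factors. Apply the first inequality of~\eqref{eq:lip} to each factor, and use $1-\prod_j(1-y_j)\le\sum_jy_j$ for $y_j\in[0,1]$. This gives $\mathcal D\le L\|z\|_2$. Lemma~\ref{lem:iso} with $U_J=\R^J$ and $\delta=1/(3L)$ proves this case of (ii).

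\paragraph{Parallel circuits.}
The final state is $V\exp(i\sum_j\theta_jG_j)\ket\chi$, where the $G_j$ are commuting Hermitian operators with $\|G_j\|\le L$. Thus
\[
 \mathcal D^2\le\Bigl\|\sum_jz_jG_j\ket\chi\Bigr\|^2=z^{T}Fz,\qquad F_{jk}=\langle\chi|G_jG_k\ket\chi .
\]
The principal submatrix of $F$ indexed by $J$ is real and positive semidefinite, with trace at most $|J|L^2$. At least half of its eigenvalues are therefore at most $2L^2$. Let $U_J$ be the span of the corresponding eigenvectors. Then $\mathcal D\le\sqrt2L\|z\|_2$ for $z\in U_J$. Lemma~\ref{lem:iso} with $\delta=1/(3\sqrt2L)$ completes the proof of (ii).

\paragraph{Cubical cells.}
Here $K\ge K_0>4$, so there are at least $K/3$ grid points $k/K$ in $(0,1/2]$. Put $w=\min\{1/(3K),1/(12L)\}$. Call a coordinate \emph{critical} if its distance from one of these points lies in $(0,w)$. On the set of inputs with a critical coordinate, reflect the first such coordinate across its grid point. This is a volume-preserving involution.

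The derivative of $\arccos$ has absolute value less than $2$ on $[0,7/12]$. The reflection therefore moves one angle by less than $4w\le1/(3L)$. By~\eqref{eq:lip}, a point and its image cannot lie in different cells. They cannot lie in the same cell either, since a grid hyperplane strictly separates them. So at least one of them is in $\Lambda$, and
\[
 \vol(\Lambda)\ge\tfrac12\bigl(1-(1-2wK/3)^d\bigr)=\Omega(\min\{1,dK/L\}).
\]
This proves (iii). \qed

\subsection{Comparison with upper bounds from known tools}\label{app:match}
For cubical cells, use Lemma~\ref{lem:measure} to estimate each $u_j$ to accuracy $\rho/(4d)$ with failure probability $1/(3d)$, and round to the nearest element of $[K]$. Take as cells the grid cubes shrunk by $\rho/(2dK)$ on every side. This gives $\vol(\Lambda)\le\rho$ with $L=O(dK\rho^{-1}\log d)$.

For the next two rows of Table~\ref{tab}, estimate each $\theta_j$ separately from $L$ parallel uploads, with mean squared circular error $O(L^{-2})$~\cite{vandam}. Taking cosines gives $\widehat x$ with $\EE\|\widehat x-x\|_2=O(\sqrt d/L)$. By~\cite{korw}, there is a random map $R:\R^d\to\mathbb Z^d$ with $\|R(y)-y\|_\infty\le1$ and $\Pr[R(y)\ne R(y')]=O(\|y-y'\|_2)$. Output $R(K\widehat x)$ and use the anchors $\eta/K$. The output differs from $R(Kx)$ with probability $O(\sqrt d\,K/L)$. By Markov's inequality and Fubini's theorem, some fixed $R$ gives $\vol(\Lambda)=O(\sqrt d\,K/L)$. This localizer is both coordinatewise and parallel, so Theorem~\ref{thm:lower}(ii) is tight for each class.

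\end{document}
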